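# Conditional Consistency and Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract:** A player can sort periods into categories and run a separate copy of a no-regret procedure in each. Sorting by the player's own action is known to lead to correlated equilibrium. We give a class of sorting rules that lead to Nash equilibrium. The rules are private and random, make no use of payoffs, and never choose an action. Suppose that each player uses some rule in this class. Then in every finite game, and *whichever* no-regret procedures the players run, their mixed actions almost surely converge to the set of Nash equilibria outside a set of periods of density zero. The players need not share parameters, forecasts or observations. This answers a question of Fudenberg and Levine. If instead the categories are common to all players, or are independent of play, any coarse correlated equilibrium can be the long-run outcome.

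## 1. Introduction

We study players who repeatedly play a finite game, each knowing only his own payoffs. The usual test of a learning rule in this setting is universal consistency, or "no regret": whatever the others do, the player should earn in the long run as much as his best fixed action would have earned (Hannan [1957]). When all players pass this test, the time average of play approaches the set of coarse correlated equilibria, but play itself may cycle forever.

Fudenberg and Levine [1999] propose a stronger test. The player sorts periods into categories, and must do as well as the best rule that assigns one action to each category. When the category records the player's own action, the time average approaches the set of correlated equilibria. Finer categories do not by themselves give Nash equilibrium, because if all players sort in the same way, the old cycles reappear inside each category. However, in simulations of the Shapley game in which the two players sorted differently, the cycles vanished. Fudenberg and Levine end by asking whether a lack of coordination of this kind, or the noise in a large population, might lead to Nash equilibrium in general.

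We show that there is a class of uncoordinated classification rules that leads to Nash equilibrium in every finite game. Moreover, it does not matter which no-regret procedures are used within the categories.

To see how the rules work, think of a player in matching pennies. He privately holds a conjecture, say that his opponent plays H with probability 0.6. Each period he imagines a sample, say of 100 draws, from this conjecture, and the number of H's in the imaginary sample is that period's category. He then plays whatever his procedure recommends on the basis of the real observations previously filed in that category. When the errors of the conjecture become serially correlated, and very occasionally for no reason, he replaces both the conjecture and the sample size at random. The conjecture serves only to decide where observations are filed, so a foolish conjecture does not endanger universal consistency.

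The argument has three steps. First, because the samples are random, each player's mixed action is a continuous function of his conjecture, however the recommendations vary across categories. Brouwer's theorem therefore provides self-fulfilling conjectures. Second, the chance of drawing nearly self-fulfilling conjectures is only polynomially small in the sample size, while the time for which they are kept can exceed any polynomial. So in the long run the conjectures are almost always nearly correct. Third, once the category reveals the distribution of the current outcome, having no regret within categories is the same as playing a best response in almost every period.

Not every lack of coordination has this effect. Noise that does not respond to play, including the noise of random matching, leaves every coarse correlated equilibrium possible. Conditioning on the opponent's last action, as in the simulations of Fudenberg and Levine, is an intermediate case. We prove that it does remove the Shapley cycle from the time average, and we give a game in which it does not ensure Nash play.

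Three strands of earlier work bear on these results. The first builds stronger learning rules out of copies of weaker ones. Foster and Vohra [1997] and Hart and Mas-Colell [2000] give particular rules that lead to correlated equilibrium. Blum and Mansour [2007], using a fixed point like that of Fudenberg and Levine, reach it with copies of an arbitrary no-regret procedure, as do Dagan, Daskalakis, Fishelson and Golowich [2024] by another method. Our Proposition 2 is a result of this kind for Nash equilibrium, and we know of no earlier one. Left to themselves, the standard no-regret dynamics cannot have a mixed equilibrium that is both stable and attracting (Vlatakis-Gkaragkounis et al. [2020]).

The second strand, and the closest, reaches Nash equilibrium by random search. We take the cycle of conjecturing, testing and redrawing from Foster and Young [2003]. Related rules are studied by Foster and Young [2006], Hart and Mas-Colell [2006] and Germano and Lugosi [2007], and Noguchi [2015] builds testing and search into Bayesian priors. The device of solving for a fixed point among only the unsettled players also appears in Yongacoglu, Arslan, Pavel and Yüksel [2024]. In these papers the search governs behavior directly: the player draws a mixed action, or plays a smoothed best response to a belief. Convergence then rests on parameters that are suitably matched across players. Here behavior within a category is chosen by an unknown procedure and may never settle down, and each player chooses his parameters alone.

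The third strand is the work of Kakade and Foster [2008] and Foster and Hart [2018, 2021] on deterministic calibration. They obtain approximate Nash play when all players use the same forecast and respond to it with continuous approximate best responses. Our imaginary samples play the role of Kakade and Foster's randomized rounding. We use no common forecast, and our players may have no common observations from which to form one.

## 2. The Model

There are $n$ players. In period $t=1,2,\ldots$ player $i$ chooses an action $a^i_t$ from a finite set $A^i$, observes an outcome $y^i_t$ in a finite set $Y^i$, and receives $u^i(a^i_t,y^i_t)\in[0,1]$. The outcomes are drawn from a distribution determined by the current action profile. The marginal distribution of $y^i_t$ is $\pi^i(a^{-i}_t)$, which does not depend on player $i$'s own action. The case of *perfect monitoring*, $y^i_t=a^{-i}_t$, covers every finite game. Another case is anonymous random matching, where the players are the members of finite populations and each sees only the actions of his current partners.

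We extend $u^i$ and $\pi^i$ multilinearly, and omit the index $i$ when only one player is involved. We write $\|\cdot\|$ for the $\ell_1$ norm, $|\cdot|$ for the Euclidean norm, and $e(y)$ for the unit vector of outcome $y$. For mixed profiles $\alpha,\beta$,

$$\|\pi^i(\alpha^{-i})-\pi^i(\beta^{-i})\|\le\sum_{j\ne i}\|\alpha^j-\beta^j\|. \tag{1}$$

Let $V^i(\gamma)=\max_a u^i(a,\gamma)$. A best response to $\gamma'$ earns at least $V^i(\gamma)-\|\gamma-\gamma'\|$ against $\gamma$. Player $i$'s *loss* at $\alpha$ is

$$g^i(\alpha)=V^i(\pi^i(\alpha^{-i}))-u^i(\alpha^i,\pi^i(\alpha^{-i})).$$

The set $NE$ of Nash equilibria is the set where all losses are zero.

Each player has a countable set $\Psi$ of categories. At the start of period $t$ his *classification rule* specifies a lottery $\lambda_t$ over $\Psi$, based on his past observations and private randomizations. He also has a *plan* $\theta_t:\Psi\to\Delta(A)$, which may depend on the past in any way. He draws a category $\psi_t$ from $\lambda_t$, and then an action from $\theta_t(\psi_t)$.

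Let $\mathcal F_t$ describe everything determined before these draws, including all private states and the period-$t$ lotteries and plans. Given $\mathcal F_t$, different players draw independently. Thus player $i$'s mixed action and the distribution of his outcome are

$$\alpha^i_t=\sum_\psi\lambda^i_t(\psi)\theta^i_t(\psi),\qquad \gamma^i_t=\pi^i(\alpha^{-i}_t),$$

and $y^i_t$ is independent of $(\psi^i_t,a^i_t)$ given $\mathcal F_t$.

For a bounded sequence let $\langle X_t\rangle=\limsup_T T^{-1}\sum_{t\le T}X_t$, identifying events with their indicators. Write $X_t\approx X'_t$ if $T^{-1}\sum_{t\le T}(X_t-X_t')\to0$ almost surely. If the $X_t$ are uniformly bounded and $X_t$ is $\mathcal F_{t+L}$-measurable for a fixed $L$, then

$$X_t\approx E[X_t\mid\mathcal F_t]. \tag{2}$$

This is the strong law for bounded martingale differences, applied to each residue class modulo $L$.

As in Fudenberg and Levine, a player's *cost* through period $T$ is

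$$c_T=\sum_\psi\max_a\sum_{t\le T:\ \psi_t=\psi}u(a,y_t)-\sum_{t\le T}u(a_t,y_t).$$

We let $m_T$ denote the number of categories he has used by then.

**Definition 1:** A player's plans are *$\varepsilon$-conditionally consistent* if $\limsup_T c_T/T\le\varepsilon$ almost surely. When $\varepsilon=0$ they are *conditionally consistent*.

This is required only against the opponents actually faced. When it holds against all opponents we add the word "universally."

**Definition 2:** Let $w_t=\sup_\psi\|\theta_{t+1}(\psi)-\theta_t(\psi)\|$. A player's plans are *gradual* if $\langle w_t\rangle=0$ almost surely.

Gradualness restricts behavior only within categories, so the mixed action $\alpha_t$ may still jump in every period. Suppose that a player updates only the category just used, by an amount that tends to zero with the number of observations in it, as in smooth fictitious play. Then his plans are gradual whenever $m_T/T\to0$, since at most $Nm_T$ of the first $T$ periods fall in a category holding fewer than $N$ observations.

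**Definition 3:** Play *converges to Nash equilibrium in density* if $\langle\operatorname{dist}(\alpha_t,NE)\rangle=0$ almost surely.

Equivalently, with probability one the distance tends to zero outside a set of periods of density zero. This concerns behavior period by period. By (2), it implies that the time average of play approaches the convex hull of the Nash equilibrium distributions.

## 3. Trial-and-Error Classification

A *conjecture* is a pair $(k,z)$, where $z\in\Delta(Y)$ and the positive integer $k$ is its *precision*. A *trial-and-error rule* holds one conjecture $(k_t,z_t)$ in each period, and operates as follows.

*Classifying.* The player privately makes $k_t$ independent draws from $z_t$. The category $\psi_t$ is the resulting *tally*, the vector listing how often each outcome was drawn. We write $\hat z(\psi)$ for the tally $\psi$ divided by its total.

*Testing.* If the current conjecture $(k,z)$ was first used in period $s$, its *score* at the end of period $t$ is

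$$S_t=\sum_{r=s+1}^{t}(e(y_{r-1})-z)\cdot(e(y_r)-z).$$

The player drops the conjecture if $S_t>b(k)+(t-s)\tau(k)$. He also drops it if a private coin, tossed every period, comes up heads, which has probability $h(k)$.

*Redrawing.* At the outset, and after each drop, he draws a precision from a distribution $\nu$, independently of the past. He then privately draws $z$ from a distribution that is at least $\mu$ times the uniform distribution on $\Delta(Y)$, for a constant $\mu>0$. Apart from this bound, the distribution of $z$ may depend on his experience. It could, for example, put most of its weight on the recent empirical frequency.

The parameters satisfy $b(k)\ge0$, $0<\tau(k)\le1$, $0<h(k)\le 1$, and the following conditions, which are part of the definition of the rule.

**Assumption 1:**

(a) For some $c$, $\nu(k)\ge k^{-c}$ and $\tau(k)\ge k^{-c}$ for all large $k$.

(b) As $k\to\infty$, $\tau(k)\to0$, $b(k)\tau(k)\to\infty$, and $k^rh(k)\to0$ for every $r$.

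(c) $\sum_k\nu(k)\,(b(k)+k^{2|Y|})<\infty$.

One example is $\nu(k)\propto k^{-2|Y|-2}$, $\tau(k)=1/k$, $b(k)=k^2$, $h(k)=2^{-k}$. The assumption concerns one player at a time. To satisfy it he needs to know only his own set of outcomes, and not the payoffs, the number of players, or anyone else's parameters.

The next three propositions are the main results. Their proofs are in Section 6.

**Proposition 1:** *Suppose that every player uses a trial-and-error rule and has gradual plans. Then almost surely, for every player $i$,*

*(a) $\langle\|z^i_t-\gamma^i_t\|\rangle=0$ and $\langle\|\hat z(\psi^i_t)-\gamma^i_t\|\rangle=0$;*

*(b) $\langle g^i(\alpha_t)\rangle\le\limsup_T c^i_T/T$.*

*In particular, if all plans are conditionally consistent, play converges to Nash equilibrium in density.*

No genericity assumption is made about the game, and no rate is imposed on either gradualness or consistency.

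A little more noise in the classification makes gradualness automatic. A *procedure* is any map $x$ from finite sequences of outcomes to mixed actions. It is *$\varepsilon$-no-regret* if there is a function $R$, with $\limsup_N R(N)/N\le\varepsilon$, such that for all sequences of outcomes

$$\max_a\sum_{s\le N}u(a,y_s)-\sum_{s\le N}u(x(y_1,\ldots,y_{s-1}),y_s)\le R(N).$$

When $\varepsilon=0$ we say *no-regret*. Examples include exponential weights, gradient ascent and Hannan's procedure, each with the usual decreasing step sizes.

A trial-and-error rule *with tickets* also draws, privately in each period $t$, a ticket uniformly from $\{1,\ldots,\lceil\sqrt t\,\rceil\}$. The *refined category* is the pair consisting of the tally and the ticket. To *run a procedure within categories* is to apply it to the outcomes previously observed in the current refined category. The induced plan $\theta_t(\psi)$ is the average over tickets of the recommendations for the tally $\psi$.

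**Proposition 2:** *If a player uses a trial-and-error rule with tickets and runs an $\varepsilon$-no-regret procedure within categories, his plans are gradual and universally $\varepsilon$-conditionally consistent. Consequently, if every player does so, each with any no-regret procedure, then in every finite game play converges to Nash equilibrium in density.*

Even classical fictitious play, which is not a no-regret procedure, leads to equilibrium when run in this way.

**Proposition 3:** *Suppose that every player uses a trial-and-error rule with tickets and runs some procedure within categories. Let $\bar\gamma^i_t$ be the empirical distribution of past outcomes in player $i$'s current refined category, chosen arbitrarily if there are none. Then $\langle\|\bar\gamma^i_t-\gamma^i_t\|\rangle=0$ almost surely. If every player best responds to $\bar\gamma^i_t$, play converges to Nash equilibrium in density.*

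These results apply to random matching between two finite populations of any size. Each agent's outcome distribution is then the average mixed action of the other population. When every agent's loss is small, the two averages form an approximate Nash equilibrium of the underlying game.

## 4. The Role of the Assumptions

Our results combine three ingredients: behavior within categories changes gradually, the categories respond to play, and they are private. We now show that if any one is removed, conditional consistency places no restriction on the long-run time average beyond that of ordinary consistency.

A distribution $q$ over action profiles is a *coarse correlated equilibrium* if no player gains by switching to a fixed action while the others follow $q$.

**Proposition 4:** *Let $q$ be a coarse correlated equilibrium, and fix classification rules for which $m_T/T\to0$ almost surely however the game is played. In each of the following cases, the empirical distribution of play can be made to converge almost surely to $q$.*

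*(a) The rules are arbitrary, and the plans must be conditionally consistent but need not be gradual.*

*(b) The sequences of categories are drawn independently of play, and the plans must be gradual and conditionally consistent.*

*(c) Monitoring is perfect, all players always use the same category, and each must run a no-regret procedure separately in each category.*

**Proof:** For (a) and (b), divide time into deterministic blocks, and let $\ell_T$ be the greatest length of a block that starts by period $T$. In case (a) all blocks have length one. In case (b) let the lengths tend to infinity so slowly that $\ell_T\le\sqrt T$ and, for each player, $\ell_Tm_T/T\to0$ almost surely. To arrange this, choose increasing dates $T_j$ with $\Pr(\sup_{T\ge T_j}m_T/T>4^{-j})\le2^{-j}$ for every player, and keep $\ell_T\le2^j$ for $T<T_{j+1}$.

Draw a script consisting of one profile per block, independently from $q$, and let each player follow it regardless of his category. In case (b) these plans are gradual.

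Fix a player and $\eta>0$, and number his categories in order of first appearance. Let $f$ assign an action to each number. In both cases the categories used in a block are independent of that block's profile, given the past. So the sum of $u(f(\psi_t),y_t)-u(a_t,y_t)$ over a block, or over an initial part of it, has nonpositive conditional mean. By Azuma's inequality, the sum through period $T$ exceeds $\eta T$ with probability at most $\exp(-\eta^2T/2\ell_T)$.

Let $m=\lfloor\eta^2T/(4\ell_T|A|)\rfloor$, and apply this bound to the $|A|^m$ maps that take a given fixed value beyond the first $m$ categories. The probability that any of them gains more than $\eta T$ is at most $\exp(-\eta^2\sqrt T/4)$, which is summable. Since eventually $m_T\le m$, eventually $c_T\le\eta T$. Azuma's inequality also shows that the empirical distribution converges to $q$. By Fubini's theorem, some deterministic script has both properties almost surely.

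For (c), fix a sequence of profiles in which, for all $N$, each profile $a$ occurs $Nq(a)+O(1)$ times among the first $N$ terms. Each player's procedure follows this sequence as long as the others have followed it, and otherwise switches for good to some no-regret procedure. Regret up to the switch is bounded, so this procedure is no-regret. All players follow the sequence inside every category. Hence the empirical distribution is within $O(m_T/T)$ of $q$. ∎

Part (b) applies to random matching, with all members of a population following the same script. So the noise of a large population does not by itself turn consistency into Nash equilibrium. The proposition concerns what consistency guarantees, and particular procedures may do better.

## 5. The Shapley Game

We return to the simulations that prompted the question. Identify the three actions with the integers modulo 3. Player $i$ receives 1 if $a^i=a^j+1$, receives $d$ if $a^i=a^j$, and receives 0 otherwise, where $0\le d\le1/2$. The unique Nash equilibrium puts weight $1/9$ on every cell. The uniform distribution on the six off-diagonal cells is a coarse correlated equilibrium.

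Fudenberg and Levine report that the cycles of logistic fictitious play disappear when each player's category is his opponent's previous action. The reason is that this classification splits the history into two strands that are nearly independent.

**Proposition 5:** *In the Shapley game, let each player's category be his opponent's previous action. Suppose that the plans are gradual and $\varepsilon$-conditionally consistent, and that their probabilities are bounded away from zero. Then almost surely every limit point of the empirical distribution of play is within $\ell_1$ distance $5\sqrt\varepsilon$ of the Nash equilibrium distribution.*

Logistic fictitious play satisfies these hypotheses, with $\varepsilon$ tending to zero as the smoothing vanishes (Fudenberg and Levine [1995]).

**Proof:** Suppose first that the plans are frozen at $\theta_t$. Then

$$(a^2_{t-1},a^1_t,a^2_{t+1},\ldots)\quad\text{and}\quad(a^1_{t-1},a^2_t,a^1_{t+1},\ldots)$$

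are independent Markov chains given $\mathcal F_t$. In particular $a^j_s$ is independent of $a^i_s$ and of $a^j_{s-1}$. Because the probabilities are bounded away from zero, the distribution of $a^i_s$ converges at a uniform geometric rate to $x^i_t$, where $(x^1_t,x^2_t)$ is the unique solution of $x^i=\sum_ax^j(a)\theta^i_t(a)$.

Actual play can be coupled with frozen play through period $t+L$, except with conditional probability at most

$$L\,E\Big[\sum_{s=t}^{t+L-1}(w^1_s+w^2_s)\ \Big|\ \mathcal F_t\Big].$$

This bound has time average zero, by gradualness and (2). Let $P$ be the shift $(Px)(a)=x(a-1)$. Applying (2) to period $t+L$ and then letting $L\to\infty$ gives

$$u(a^i_t,a^j_t)\approx u(x^i_t,x^j_t),\qquad u(a^j_{t-1}+1,a^j_t)\approx u(Px^j_t,x^j_t),\qquad e(a^1_t,a^2_t)\approx x^1_t\otimes x^2_t.$$

Playing $a^j_{t-1}+1$ is a rule that assigns one action to each category. So conditional consistency implies

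$$\Big\langle\sum_i\big[u(Px^j_t,x^j_t)-u(x^i_t,x^j_t)\big]\Big\rangle\le2\varepsilon.$$

Let $\xi^i_t=x^i_t-(\tfrac13,\tfrac13,\tfrac13)$. We have $u(x,x')=x\cdot(P+dI)x'$, and $P+P^{\top}=-I$ on vectors that sum to zero. The sum in the last display therefore equals

$$(1-\tfrac d2)(|\xi^1_t|^2+|\xi^2_t|^2)+(1-2d)\,\xi^1_t\cdot\xi^2_t\ \ge\ \tfrac12(|\xi^1_t|^2+|\xi^2_t|^2).$$

Hence $\langle|\xi^1_t|^2+|\xi^2_t|^2\rangle\le4\varepsilon$. The distance from $x^1_t\otimes x^2_t$ to the uniform distribution is at most $\|\xi^1_t\|+\|\xi^2_t\|$. By Cauchy–Schwarz its limiting average is at most $\sqrt{24\varepsilon}$. ∎

The deviation in this proof is a linear function of the opponent's mixed action. Zhang et al. [2025] use deviations of this kind to define a centrally computed refinement of correlated equilibrium.

Conditioning on the last action does not ensure Nash play in general. Let two players receive 1 if they match and 0 otherwise, and let block $j$ have length $j$. Suppose that both ignore their categories, and play H with probability $3/4$ in odd blocks and $1/4$ in even blocks. They match with frequency $5/8$. In either category the opponent repeats his last action with frequency $5/8$, so these gradual plans are conditionally consistent. Yet a best response would earn $3/4$ in every period.

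## 6. Why Conjectures Become Correct

This section proves Propositions 1, 2 and 3. Until the proof of Proposition 1 is complete, all players use trial-and-error rules and have gradual plans.

The main task is to show that imprecise conjectures are held only rarely. The obstacle is that the players need not search at the same time. We therefore begin with periods in which they split into two groups, one with low precision, whose members redraw often, and one with very high precision, whose members hardly ever do.

For $K<K'$, let $B_t(K,K')$ be the event that some player has $k^i_t\le K$ and no player has $K<k^i_t\le K'$.

**Lemma 1:** *For every positive integer $K$ and every $\eta>0$ there is $K'>K$ such that $\langle B_t(K,K')\rangle\le\eta$ almost surely.*

**Proof:** *Step 1: constants.* Choose $c>0$ and $\mu\le 1$ that serve for all players, and let $h_0$ be the minimum of $h^i(k)$ over all $i$ and all $k\le K$. For a positive integer $k^*$ define

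$$\delta=\frac{(k^*)^{-c}}4,\qquad \rho=\frac{\delta}{2(nk^*+1)},\qquad p=\prod_{i=1}^n\Big(h_0\,\mu\,(k^*)^{-c}\rho^{|Y^i|-1}\Big),\qquad N=\Big\lceil\frac{4n}{\eta p}\Big\rceil.$$

The number $N$ is bounded by a polynomial in $k^*$. By Assumption 1 we can therefore fix $k^*$ so large that $\nu^i(k^*)\ge(k^*)^{-c}$ and $\tau^i(k^*)\ge4\delta$ for all $i$, and

$$\sum_i\Big(Nh^i(k^*)+\exp\big(-b^i(k^*)\tau^i(k^*)/4\big)\Big)\le\frac12. \tag{3}$$

Then choose $K'>K$ so that $N\sum_i\nu^i\{k:k>K'\}\le\eta p/4$. Write $B_t$ for $B_t(K,K')$.

*Step 2: two rare events.* Let $C_t$ be the event that some player drops his conjecture at the end of period $t$ and uses the new one throughout periods $t+1,\ldots,t+N$. For a given player such dates are at least $N$ apart, so

$$\langle C_t\rangle\le n/N\le\eta p/4.$$

Let $D_t$ be the event that at least one of the following occurs:

(i) $\sum_{s=t}^{t+N-1}\sum_iw^i_s>\delta$;

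(ii) a conjecture with precision above $K'$ is dropped at the end of one of the periods $t,\ldots,t+N-1$.

The dates at which (i) occurs have density zero, by gradualness and Markov's inequality. For (ii), a player's successive precisions are independent draws from $\nu^i$, and he drops at most $T$ conjectures by period $T$. By the strong law, at most $(\nu^i\{k:k>K'\}+o(1))T$ of these have precision above $K'$. Each such drop affects at most $N$ dates $t$. Hence almost surely

$$\langle D_t\rangle\le\eta p/4.$$

Both events are $\mathcal F_{t+N}$-measurable. We will show that

$$\Pr(C_t\cup D_t\mid\mathcal F_t)\ge p/2\quad\text{on }B_t. \tag{4}$$

By (2), this gives $(p/2)\langle B_t\rangle\le\langle C_t\cup D_t\rangle\le\eta p/2$, which is the lemma.

*Step 3: self-fulfilling conjectures.* Condition on $\mathcal F_t$ and suppose that $B_t$ holds. Let $I$ be the nonempty set of players with $k^i_t\le K$. All other players have precision above $K'$.

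For $z=(z^i)_{i\in I}\in\prod_{i\in I}\Delta(Y^i)$, define a mixed profile $\beta(z)$ as follows. If $j\in I$, then $\beta^j(z)$ is the mixed action produced by the plan $\theta^j_t$ and the conjecture $(k^*,z^j)$. If $j\notin I$, then $\beta^j(z)=\alpha^j_t$. For $i\in I$ set

$$\Phi^i(z)=\pi^i(\beta^{-i}(z)).$$

The distributions of $k^*$ independent draws from $z^j$ and from $\tilde z^j$ are at distance at most $k^*\|z^j-\tilde z^j\|$. So by (1),

$$\|\Phi^i(z)-\Phi^i(\tilde z)\|\le nk^*\max_{j\in I}\|z^j-\tilde z^j\|.$$

By Brouwer's theorem $\Phi$ has a fixed point $z_*$. Let

$$G=\{z:\ \|\Phi^i(z)-z^i\|\le\delta\text{ for all }i\in I\}.$$

Each point of $(1-\rho)z^i_*+\rho\Delta(Y^i)$ is within $2\rho$ of $z^i_*$, and $2\rho(nk^*+1)=\delta$. So $G$ contains the product of these sets. The $i$th of them has uniform probability $\rho^{|Y^i|-1}$.

Let $H$ be the event that at the end of period $t$ all players in $I$ drop their conjectures, all draw precision $k^*$, and their new distributions form a point $z\in G$. Whatever happens in period $t$, their coins independently come up heads with probability at least $h_0$ each. Thus $\Pr(H\mid\mathcal F_t)\ge p$.

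*Step 4: the new conjectures last.* Now condition on $\mathcal F_{t+1}$ and suppose that $H$ holds. Call a period $s\in\{t+1,\ldots,t+N\}$ *quiet* if the following three conditions hold at its start:

- the players in $I$ have not dropped their new conjectures;
- the other players have not dropped their period-$t$ conjectures;
- $\sum_{r=t}^{s-1}\sum_iw^i_r\le\delta$.

Whether $s$ is quiet is determined by $\mathcal F_s$, and the quiet periods form an initial segment. In a quiet period $\sum_j\|\alpha^j_s-\beta^j(z)\|\le\delta$. By (1) and the definition of $G$, for $i\in I$,

$$\|\gamma^i_s-z^i\|\le2\delta\le\tau^i(k^*)/2.$$

Fix $i\in I$, and abbreviate $\tau=\tau^i(k^*)$ and $b=b^i(k^*)$. In a quiet period $s\ge t+2$, the increment $X_s$ of his score lies in $[-2,2]$, and

$$E[X_s\mid\mathcal F_s]=(e(y_{s-1})-z^i)\cdot(\gamma^i_s-z^i)\le\tau/2.$$

By Hoeffding's lemma,

$$E\big[\exp\big(\tfrac\tau4(X_s-\tau)\big)\mid\mathcal F_s\big]\le\exp(-\tau^2/8+\tau^2/8)=1.$$

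The running product of these exponentials over quiet periods is therefore a nonnegative supermartingale starting at 1. If his test rejects at the end of a quiet period, the product exceeds $\exp(b\tau/4)$. By the maximal inequality, this has probability at most $\exp(-b\tau/4)$. His coin comes up heads in some quiet period with probability at most $Nh^i(k^*)$.

By (3), with probability at least $1/2$ no player in $I$ drops his conjecture at the end of a quiet period. If in addition $D_t$ fails, then by induction all of the periods $t+1,\ldots,t+N$ are quiet, and so $C_t$ occurs. This proves (4). ∎

**Lemma 2:** *Almost surely, for every player $i$,*

*(a) the periods with $k^i_t\le K$ have density zero, for every $K$;*

*(b) the number $J^i_T$ of conjectures used by period $T$ is $o(T)$;*

*(c) $\langle\|z^i_{t+1}-z^i_t\|\rangle=\langle\|\gamma^i_{t+1}-\gamma^i_t\|\rangle=0$.*

**Proof:** Fix $\eta>0$. Set $K_0=K$, and obtain $K_{j+1}$ from $K_j$ by Lemma 1, for $j=0,\ldots,n-1$. If some player has precision at most $K_0$, the other $n-1$ players cannot occupy all $n$ of the intervals $(K_j,K_{j+1}]$. So $B_t(K_j,K_{j+1})$ holds for some $j$. These periods have upper density at most $n\eta$, and $\eta$ is arbitrary. This proves (a).

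For (b) we may suppose that $J^i_T\to\infty$. Choose $K$ with $\nu^i\{k:k\le K\}>0$. By the strong law, a positive limiting fraction of the player's conjectures have precision at most $K$. Each is used for at least one period, so (b) follows from (a).

Unless player $j$ drops his conjecture at the end of period $t$, we have $z^j_{t+1}=z^j_t$ and $\|\alpha^j_{t+1}-\alpha^j_t\|\le w^j_t$. So (c) follows from (b), gradualness and (1). ∎

**Proof of Proposition 1:** Fix a player. Let $r_t=e(y_t)-z_t$ be the error of his conjecture, and let $v_t=\gamma_t-z_t=E[r_t\mid\mathcal F_t]$.

Except in the first period of a conjecture, $r_{t-1}\cdot r_t$ is the increment of the score, and it is always at most 2. A conjecture is dropped as soon as its score crosses the threshold, so the score never exceeds the threshold by more than 2. Writing $k(1),k(2),\ldots$ for the successive precisions, we obtain

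$$\sum_{t=2}^Tr_{t-1}\cdot r_t\le\sum_{j=1}^{J_T}\big(b(k(j))+4\big)+\sum_{t=1}^T\tau(k_t).$$

The first sum on the right is $o(T)$ by Lemma 2(b), Assumption 1(c) and the strong law. The second is $o(T)$ by Lemma 2(a), since $\tau$ is bounded and tends to zero. Thus $\langle r_{t-1}\cdot r_t\rangle\le0$.

On the other hand,

$$r_{t-1}\cdot r_t\ \approx\ r_{t-1}\cdot v_t\ \approx\ r_{t-1}\cdot v_{t-1}\ \approx\ |v_{t-1}|^2.$$

The first and third steps use (2), and the second uses Lemma 2(c). Hence $\langle|v_t|^2\rangle=0$, and so $\langle\|z_t-\gamma_t\|\rangle=0$.

The sampling error satisfies $E[\|\hat z(\psi_t)-z_t\|\mid\mathcal F_t]\le\sqrt{|Y|/k_t}$, which has time average zero by Lemma 2(a). Therefore

$$\big\langle E[\|\hat z(\psi_t)-\gamma_t\|\mid\mathcal F_t]\big\rangle=0. \tag{5}$$

Together with (2), this proves (a).

For (b), let $f(\psi)$ be a pure best response to $\hat z(\psi)$. By the definition of the cost,

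$$c_T\ge\sum_{t\le T}\big[u(f(\psi_t),y_t)-u(a_t,y_t)\big].$$

Given $\mathcal F_t$, the outcome is independent of the player's category and action. So the conditional mean of the $t$th term is at least

$$V(\gamma_t)-u(\alpha^i_t,\gamma_t)-E[\|\hat z(\psi_t)-\gamma_t\|\mid\mathcal F_t].$$

The first two terms make up $g^i(\alpha_t)$, so (b) follows from (2) and (5).

Finally, $\sum_ig^i$ is continuous and vanishes only on $NE$. By compactness it is bounded away from zero outside any neighborhood of $NE$. If all plans are conditionally consistent, its time average tends to zero, and so the periods spent outside that neighborhood have density zero. ∎

**Proof of Proposition 2:** The plan $\theta_t(\psi)$ is an average of $\lceil\sqrt t\,\rceil$ recommendations. Between periods $t$ and $t+1$, at most one of them changes and at most one is added. So $w_t\le4/\sqrt t$, whatever the procedure.

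Let $\bar k_T$ be the largest of the first $T$ precisions. Since $k^{2|Y|}$ has finite mean under $\nu$, we have $\bar k_T^{2|Y|}/T\to0$ almost surely. However the opponents play, the number of refined categories used by period $T$ therefore satisfies

$$m_T\le\lceil\sqrt T\,\rceil\,(\bar k_T+1)^{|Y|}=o(T). \tag{6}$$

For each $\eta>0$ there is a constant $M$ with $R(N)\le(\varepsilon+\eta)N+M$ for all $N$. Let $x_t$ be the recommendation used in period $t$. Refining the categories can only increase the cost, so summing the regret bound over refined categories gives

$$c_T\le(\varepsilon+\eta)T+Mm_T+\sum_{t\le T}\big[u(x_t,y_t)-u(a_t,y_t)\big].$$

The last sum has bounded terms with conditional mean zero, so it is $o(T)$ by (2). Thus $\limsup_T c_T/T\le\varepsilon$ almost surely. The final claim follows from Proposition 1. ∎

**Proof of Proposition 3:** The bound on $w_t$ and the estimate (6) hold for any procedure, so Proposition 1(a) applies.

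For vectors $e_1,\ldots,e_N$ with running means $\bar e_s$, and any $\bar e_0$, the usual recursion for the sample variance is

$$\sum_{s\le N}(1-1/s)\,|e_s-\bar e_{s-1}|^2=\min_q\sum_{s\le N}|e_s-q|^2.$$

Apply this to the outcomes in one refined category, and compare the minimum with $q=\hat z(\psi)$. Squared distances in the simplex are at most 2, so deleting the factors $(1-1/s)$ adds at most $2(1+\ln N)$. By (6), these corrections sum to $o(T)$ over the refined categories. Hence

$$\big\langle|e(y_t)-\bar\gamma_t|^2-|e(y_t)-\hat z(\psi_t)|^2\big\rangle\le0.$$

Given $\mathcal F_t$, the outcome is independent of the refined category. So the expression inside the brackets has the same conditional mean as $|\gamma_t-\bar\gamma_t|^2-|\gamma_t-\hat z(\psi_t)|^2$. By (2) and Proposition 1(a), $\langle|\gamma_t-\bar\gamma_t|^2\rangle=0$, which gives the first claim.

A player who best responds to $\bar\gamma_t$ has loss at most $E[\|\bar\gamma_t-\gamma_t\|\mid\mathcal F_t]$. This has time average zero, and we conclude as in Proposition 1. ∎

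## 7. Conclusion

Whether no-regret learning leads to coarse correlated, correlated or Nash equilibrium can be decided entirely by how the players file their observations. Private trial-and-error classification gives Nash equilibrium in every finite game and with every choice of no-regret procedures. It leaves each player's long-run guarantee against arbitrary opponents intact.

The result is asymptotic, and we give no rate. In the worst case any uncoupled method needs time exponential in the number of players, even for approximate equilibrium (Babichenko and Rubinstein [2017]). The exceptional set of periods cannot be removed, since conditional consistency allows arbitrary behavior on a sparse set of dates. We also do not claim that play settles on one equilibrium when there are several. Finally, our players observe an outcome from which they can evaluate the actions they did not take. We do not know whether classification alone can produce Nash equilibrium from arbitrary procedures that observe only realized payoffs.
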